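# A DIRECT PROOF OF DERMAN'S UP-AND-DOWN THEOREM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F$ be a distribution function, and suppose that a trial at level $x$ produces a response with probability $F(x)$. Dixon and Mood [4] used up-and-down trials to estimate the median of a normal $F$. Derman [3] adapted their rule to other quantiles and to arbitrary $F$. This note gives an elementary proof of his theorem, apart from one case in which the printed statement is shown to be false.

Take the levels to be the integers. Fix $\frac12\le\alpha<1$ and a number $\theta$ with $F(\theta-0)\le\alpha\le F(\theta)$. The first level $x_1$ is any given integer. After a response the level is lowered by one with probability $1/(2\alpha)$, and in all other cases it is raised by one. Thus, whatever the earlier history, the sequence $x_1,x_2,\dots$ moves from $j$ to $j-1$ or to $j+1$ with respective probabilities

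$$q_j=\frac{F(j)}{2\alpha},\qquad p_j=1-q_j .$$

Let $N_n(j)$ be the number of $k\le n$ with $x_k=j$, and call a level that maximizes $N_n$ a *mode at time $n$*. The estimate $\theta_n$ is the average of these modes. Derman's theorem asserts that if $F$ is strictly increasing on $[\theta-1,\theta+1]$, then with probability 1

$$\theta-1<\liminf_{n\to\infty}\theta_n\le\limsup_{n\to\infty}\theta_n<\theta+1. \tag{1}$$

Call $\theta$ *exceptional* if it is an integer and $F(\theta-1)+F(\theta)\ge2\alpha$. Under Derman's hypothesis this can happen only when $F$ jumps at $\theta$. Our result is as follows.

**THEOREM.** *Let $F$ be strictly increasing on $[\theta-1,\theta+1]$.*

(a) *If $\theta$ is not exceptional, then with probability 1 we have $\lfloor\theta\rfloor\le\theta_n\le\lceil\theta\rceil$ for all large $n$. In particular, (1) holds.*

(b) *If $\theta$ is exceptional, then with probability 1 we have $\theta-1\le\theta_n\le\theta$ for all large $n$, and $\theta_n=\theta-1$ infinitely often. In particular, the first inequality of (1) becomes an equality.*

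Part (a) is therefore Derman's theorem in every case in which it is true.

The proof in [3] establishes positive recurrence, locates the maximum of the stationary distribution, applies the strong law for Markov chains, and then makes the convergence uniform over the infinitely many levels. The shortest version of this argument known to us uses detailed balance for the first two steps, as in Durham and Flournoy [5] and Oron [10, Section 2.1.3], and Scheffé's lemma for the last. It still depends on the ergodic theory of countable chains.

The proof of (a) below replaces all four steps by one inequality for one test function. Its only tools are convexity, Markov's inequality and the Borel–Cantelli lemma. It also needs no irreducibility, which fails, for example, when $F$ vanishes at some level.

The ingredients are familiar. Distance serves as a test function in Foster's criterion [6], which Christensen, Stoltenberg and Hjort [2, Lemma 3.2] apply to probit and logistic up-and-down trials. The step function that we add to the distance expresses the pathwise form of detailed balance: an edge is crossed alternately in its two directions. Exponential bounds derived from test functions appear in Hajek [8] and in Glynn and Ormoneit [7]. What we have not seen elsewhere is the exceptional case, and the combination (4), which bounds the chance that a given level is a mode without finding any limiting frequency.

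**2. Two lemmas.** The first is the inequality of Hoeffding [9] and Azuma [1], included with its usual proof.

**LEMMA 1.** *If $|Z_k|\le L$ and $E(Z_k\mid Z_1,\dots,Z_{k-1})=0$ for $1\le k\le n$, then $P(\sum_{k\le n}Z_k\ge t)\le e^{-t^2/(2nL^2)}$ for $t>0$.*

*Proof.* For $s>0$, convexity gives $e^{sZ_k}\le\cosh sL+(Z_k/L)\sinh sL$. So the conditional mean of $e^{sZ_k}$ is at most $\cosh sL\le e^{s^2L^2/2}$. By successive conditioning and Markov's inequality, the probability is at most $e^{-st+ns^2L^2/2}$. Take $s=t/(nL^2)$. ∎

In the second lemma $F$ may be any distribution function.

**LEMMA 2.** *Let $l\le u$ be integers such that*

$$F(l-1)+F(l)<2\alpha<F(u)+F(u+1). \tag{2}$$

*There is a $c>0$ such that, for all large $n$, the probability that some mode at time $n$ lies outside $[l,u]$ is at most $2ne^{-cn}$. Hence, with probability 1, all modes lie in $[l,u]$ from some time on.*

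*Proof.* Condition (2) says that $\delta=\min(p_{l-1}-q_l,\ q_{u+1}-p_u)$ is positive. Since $F$ is non-decreasing,

$$\begin{aligned} q_j-p_j&\ge q_j-p_{j-1}\ge\delta &&(j>u),\\ p_j-q_j&\ge p_j-q_{j+1}\ge\delta &&(j<l).\end{aligned} \tag{3}$$

Let $\rho(x)$ be the distance from $x$ to $[l,u]$, and put $K=2(u-l+1)/\delta$. Fix a level $i>u$ and define

$$f(x)=\rho(x)+K\,\mathbf 1\{x\ge i\}. \tag{4}$$

Let $d(x)=p_xf(x+1)+q_xf(x-1)-f(x)$ be the expected change of $f$ in one step from $x$. The term $\rho$ contributes at most $-\delta$ outside $[l,u]$, by (3), and at most $1\le2-\delta$ inside. The other term contributes $Kp_{i-1}$ at $i-1$, $-Kq_i$ at $i$, and nothing elsewhere. Therefore

$$\sum_{k=1}^n d(x_k)\le-\delta n+2\sum_{j=l}^uN_n(j)+Kp_{i-1}N_n(i-1)-Kq_iN_n(i).$$

If $i$ is a mode at time $n$, each count on the right is at most $N_n(i)$. Then (3) and the choice of $K$ give

$$\sum_{k=1}^n d(x_k)\le-\delta n+\bigl[2(u-l+1)-K\delta\bigr]N_n(i)=-\delta n. \tag{5}$$

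So the expected changes of $f$ add up to at most $-\delta n$, although $f$ is never negative. Lemma 1 shows that this is unlikely. Indeed, $Z_k=f(x_{k+1})-f(x_k)-d(x_k)$ has mean zero given $x_1,\dots,x_k$, and $|Z_k|\le|f(x_k+1)-f(x_k-1)|\le K+2$. When (5) holds,

$$\sum_{k=1}^nZ_k\ge\delta n-f(x_1)\ge\delta n-\rho(x_1)-K.$$

For $n\ge2(\rho(x_1)+K)/\delta$ the right side is at least $\delta n/2$, and so

$$P(i\text{ is a mode at time }n)\le e^{-cn},\qquad c=\frac{\delta^2}{8(K+2)^2}.$$

Neither $c$ nor the lower bound on $n$ depends on $i$. For $i<l$ the same estimate follows by using $\mathbf 1\{x\le i\}$ in (4) and the second line of (3). Fewer than $2n$ levels can be reached by time $n$, which gives the bound $2ne^{-cn}$. This is summable, and the Borel–Cantelli lemma gives the last assertion. ∎

**3. Application of the lemmas.** The hypothesis of the theorem implies that $F(x)<\alpha$ for $x<\theta$ and $F(x)>\alpha$ for $x>\theta$, while $F(\theta)\ge\alpha$. Hence the right inequality of (2) holds for $u=\lceil\theta\rceil$, and the left one holds for every integer $l<\theta$. The left one also holds for $l=\theta$ when $\theta$ is a non-exceptional integer. So for non-exceptional $\theta$, Lemma 2 applies with $l=\lfloor\theta\rfloor$ and $u=\lceil\theta\rceil$. An average of points of $[l,u]$ lies in $[l,u]$, and (a) is proved. ∎

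**4. The exceptional case.** Let $\theta$ be exceptional. Lemma 2 now applies with $l=\theta-1$ and $u=\theta$, which gives the first assertion of (b). For the second it is enough to show that, with probability 1, $N_n(\theta-1)>N_n(\theta)$ infinitely often.

By (3), each step taken outside the pair $\{\theta-1,\theta\}$ is directed towards it with probability greater than $\frac12$. Comparison with the symmetric random walk shows that the pair is visited infinitely often. Delete all terms of $x_1,x_2,\dots$ that lie outside the pair. An excursion from the pair returns to the level it left, so what remains is a two-state Markov chain. It switches from $\theta-1$ to $\theta$ with probability $p_{\theta-1}$, and back with probability $q_\theta$. Moreover

$$\tfrac12<p_{\theta-1}\le q_\theta<1 .$$

These three inequalities come, in order, from $F(\theta-1)<\alpha$, from the definition of an exceptional $\theta$, and from $F(\theta)<F(\theta+1)\le2\alpha$.

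The alternating runs of this chain have independent geometric lengths, with means $1/p_{\theta-1}\ge1/q_\theta$. Observed at the ends of successive runs of $\theta$'s, the difference $N_n(\theta-1)-N_n(\theta)$ is thus a random walk whose steps have non-negative mean and finite positive variance. By the central limit theorem and Kolmogorov's zero-one law, such a walk is unbounded above with probability 1. This proves (b). ∎

For an example, let $\alpha=\frac12$, and let $F$ be the equal mixture of a unit mass at $0$ and the uniform distribution on $[-3,1]$. Then $\theta=0$, and $F$ is strictly increasing on $[-1,1]$. Since $F(-2)=\frac18$, $F(-1)=\frac14$ and $F(0)=\frac78$, Lemma 2 applies with $l=u=-1$. So with probability 1, $\theta_n=-1$ for all large $n$, contrary to (1). The step of [3] that fails here is the choice $c=[\theta]$ in its Lemma 1, which requires $F([\theta])\le\alpha$.
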